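# A Short Proof of the *DAD* Theorem for Nonnegative Integral Kernels

Claude

*Autonomous unpublished manuscript*

Let $(S,\mu)$ and $(T,\nu)$ be finite measure spaces, let $k\in L^\infty(S\times T)$ be nonnegative, and let $\alpha\in L^1(S)$ and $\beta\in L^1(T)$ be positive almost everywhere. The *DAD* problem is to find positive integrable functions $f$ and $g$ for which $f(s)k(s,t)g(t)$ has marginals $\alpha$ and $\beta$. Assuming that the row and column integrals of $k$ are bounded away from zero, we prove that a solution exists if and only if $(k,\alpha,\beta)$ satisfies Nussbaum's compatibility condition. Nussbaum proved this under further hypotheses, which he suggested might be unnecessary. Our proof uses a monotone iteration due to Fortet and needs only Fubini's theorem and the monotone and dominated convergence theorems.

## 1. Introduction

Given a nonnegative matrix $A$, one may look for positive diagonal matrices $D_1$ and $D_2$ such that $D_1AD_2$ has prescribed row and column sums. The doubly stochastic case was settled by Sinkhorn and Knopp [10] and by Brualdi, Parter, and Schneider [2]. For general sums, Menon and Schneider [8] characterized solvability by inequalities attached to the zero blocks of $A$. Idel [6] surveys the many known proofs.

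The corresponding problem for a kernel $k$, called the *DAD* problem $(k,\alpha,\beta)$, is to find $f\in L^1(S)$ and $g\in L^1(T)$, positive almost everywhere, with

$$
\begin{aligned}
f(s)\int_T k(s,t)g(t)\,\nu(dt)&=\alpha(s),\qquad \mu\text{ a.e.},\\
g(t)\int_S k(s,t)f(s)\,\mu(ds)&=\beta(t),\qquad \nu\text{ a.e.}
\end{aligned}
\tag{1.1}
$$

Nussbaum [9] extended the Menon–Schneider inequalities to this setting under the name "compatibility condition." For bounded kernels whose row and column integrals are bounded away from zero, he proved that this necessary condition is sufficient in two cases.

In the first case [9, Theorems 2.26 and 2.30], an integral operator associated with $k$ is compact. The proof solves a perturbed problem by Birkhoff's contraction theorem for Hilbert's projective metric, extracts norm and weak\* convergent subsequences, and splits $k$ into indecomposable pieces. In the second case [9, Theorem 3.9], $k$ is bounded below on a suitable finite family of rectangles and dominates a kernel of the first kind with the same zero set. That proof combines the first case with the entropy minimization theory of Csiszár [3] and of Borwein, Lewis, and Nussbaum [1]. After Corollary 3.13 of [9], Nussbaum raises the possibility that boundedness of $k$, the lower bound on its row and column integrals, and compatibility are enough by themselves.

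We show that they are, by one short argument which covers both cases. It uses no perturbation, projective metric, compactness, reduction to indecomposable kernels, or entropy.

The method comes from older work on (1.1), which is also known as the Schrödinger system. Fortet [5] solved that system by a truncated, decreasing iteration; we rely on the accounts of Essid and Pavon [4] and Léonard [7]. Fortet's kernels are continuous and vanish only on null sets, and Léonard's are measurable and everywhere positive. Their results do not require our lower bound on row and column integrals, but they exclude zero blocks, which are the source of difficulty in [9].

We run Fortet's iteration and examine the zero sets of its limit as Nussbaum does for his approximations. The additional observation is that the compatibility inequality for these sets must be an *equality*. The part of the problem on which the limit vanishes is therefore disconnected from the rest, and its row and column masses agree. Fortet's argument then shows that the iteration is eventually stationary on that part, so it cannot tend to zero there.

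Section 2 contains the theorem and its complete proof. In Section 3 we recover the existence theorems of [9] cited above and their version for continuous kernels, and we give kernels which satisfy our hypotheses but not the earlier ones. The results of [9] on uniqueness, rates of convergence, and dependence on the data are not treated here.

## 2. The *DAD* Theorem for Bounded Measurable Kernels

We work under the following two assumptions, which correspond to Hypotheses 2.3 and 2.15 of [9].

**Hypothesis 2.1.** *The measure spaces $(S,\mu)$ and $(T,\nu)$ are finite, $k\in L^\infty(S\times T)$ is nonnegative, and $\alpha\in L^1(S)$ and $\beta\in L^1(T)$ are positive almost everywhere.*

**Hypothesis 2.2.** *For some $\delta>0$,*

$$
\int_T k(s,t)\,\nu(dt)\ge\delta,\quad\mu\text{ a.e.},\qquad\text{and}\qquad \int_S k(s,t)\,\mu(ds)\ge\delta,\quad\nu\text{ a.e.}
$$

Fix a jointly measurable representative of $k$ with $0\le k\le M$. Define finite measures $a$ and $b$ by $da=\alpha\,d\mu$ and $db=\beta\,d\nu$; they have the same null sets as $\mu$ and $\nu$. We write $E'$ for the complement of a set $E$ and $\chi_E$ for its characteristic function. In this section, relations between functions are understood almost everywhere.

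**Definition 2.3** [9, Definition 2.13]. The triple $(k,\alpha,\beta)$ satisfies the *compatibility condition* if $a(S)=b(T)$ and if, for all sets $I\subset S$ and $J\subset T$ of positive measure with $k=0$ on $I'\times J'$,

$$
a(I)\ge b(J'),\qquad\text{with equality only if }k=0\text{ on }I\times J. \tag{2.4}
$$

*Remark* 2.5. Suppose that Hypotheses 2.1 and 2.2 hold, $a(S)=b(T)$, and $k=0$ on $I'\times J'$. Then (2.4) is automatic if $I$ or $J$ is null. Indeed, by Hypothesis 2.2, $J'$ is null if $I$ is, and $I'$ is null if $J$ is. In either case $a(I)=b(J')$ and $I\times J$ is null. We may therefore apply (2.4) without checking that $I$ and $J$ have positive measure.

Let $\mathring C_1$ and $\mathring C_2$ be the sets of measurable functions on $S$ and on $T$, respectively, which lie between two positive constants. For bounded measurable $u$ and $v$, put

$$
(A_1u)(t)=\int_S k(s,t)u(s)\,a(ds),\qquad (A_2v)(s)=\int_T k(s,t)v(t)\,b(dt). \tag{2.6}
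$$

We need one preliminary fact. It is Lemma 2.18 of [9], for which we give a direct proof.

**Lemma 2.7.** *Assume Hypotheses 2.1 and 2.2. If $f\in L^1(S)$ and $g\in L^1(T)$ are positive, then*

$$
\int_T k(\cdot,t)g(t)\,\nu(dt)\in\mathring C_1\qquad\text{and}\qquad\int_S k(s,\cdot)f(s)\,\mu(ds)\in\mathring C_2 .
$$

*In particular, $A_1u\in\mathring C_2$ and $A_2v\in\mathring C_1$ whenever $u$ and $v$ are bounded and positive.*

*Proof.* Choose $\varepsilon>0$ so small that $M\nu\{g<\varepsilon\}\le\delta/2$. Then

$$
M\|g\|_1\ge\int_T k(s,t)g(t)\,\nu(dt)\ge\varepsilon\int_{\{g\ge\varepsilon\}}k(s,t)\,\nu(dt)\ge\frac{\varepsilon\delta}{2}.
$$

The argument for $f$ is symmetric. For the last assertion take $f=\alpha u$ and $g=\beta v$. ∎

**Theorem 2.8.** *Assume Hypotheses 2.1 and 2.2. The DAD problem $(k,\alpha,\beta)$ has a solution if and only if $(k,\alpha,\beta)$ satisfies the compatibility condition. For every solution $(f,g)$ there are positive constants $c_1$ and $c_2$ with*

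$$
c_1\alpha\le f\le c_2\alpha\qquad\text{and}\qquad c_1\beta\le g\le c_2\beta .
$$

*Proof.* If $(f,g)$ is a solution, the bounds follow from (1.1) and Lemma 2.7. The measure $\pi$ with density $fkg$ has marginals $a$ and $b$, so $a(S)=b(T)$. If $k=0$ on $I'\times J'$, then $a(I)=b(J')+\pi(I\times J)$, which gives (2.4).

Conversely, assume the compatibility condition.

*Step 1: The iteration.* Define

$$
x_0=1,\qquad z_n=\frac1{A_1(1/x_n)},\qquad x_{n+1}=\min(1,A_2z_n). \tag{2.9}
$$

By Lemma 2.7, $x_n\in\mathring C_1$ and $z_n\in\mathring C_2$ for every $n$. The maps $x_n\mapsto z_n$ and $z_n\mapsto x_{n+1}$ preserve order, and $x_1\le x_0$. Hence $x_n$ and $z_n$ decrease to bounded limits $x\ge0$ and $z\ge0$. By dominated convergence,

$$
\|A_2z_n-A_2z\|_\infty\le M\int_T(z_n-z)\,db\longrightarrow0, \tag{2.10}
$$

and so $x=\min(1,A_2z)$. For every measurable $E\subset T$, Fubini's theorem gives

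$$
\int_S\frac{A_2(\chi_Ez_n)}{x_n}\,da=\int_E z_n\,A_1(1/x_n)\,db=b(E). \tag{2.11}
$$

*Step 2: The zero sets split off.* Let $I=\{x>0\}$ and $J=\{z=0\}$. On $I'$ we have $A_2z=0$, so $k=0$ on $I'\times J'$. Since $\chi_{J'}z_n\ge z$, taking $E=J'$ in (2.11) gives $b(J')\ge\int_I(A_2z)/x_n\,da$. By monotone convergence and the inequality $A_2z\ge x$,

$$
b(J')\ge\int_I\frac{A_2z}{x}\,da\ge a(I).
$$

By (2.4), both inequalities are equalities. Using the equality clause of (2.4) and $a(S)=b(T)$, we obtain

$$
A_2z=x\ \text{ on }I,\qquad k=0\ \text{ on }I\times J,\qquad b(J)=a(I'). \tag{2.12}
$$

*Step 3: The zero sets are null.* By (2.10), $A_2z_n\to0$ uniformly on $I'$. Thus there is an $N$ such that $x_{n+1}=A_2z_n$ on $I'$ for all $n\ge N$. Since $k$ vanishes on both $I\times J$ and $I'\times J'$, we have $A_2(\chi_Jz_n)=\chi_{I'}A_2z_n$. Taking $E=J$ in (2.11) therefore gives

$$
\int_{I'}\frac{x_{n+1}}{x_n}\,da=b(J)=a(I'),\qquad n\ge N.
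$$

The integrand is at most $1$, so it equals $1$ almost everywhere on $I'$. Hence $x=x_N>0$ almost everywhere on $I'$. But $x=0$ on $I'$, so $a(I')=0$, and then $b(J)=0$.

*Step 4: The solution.* We now know that $z>0$ and, by (2.12), that $x=A_2z$. Lemma 2.7 gives $x\in\mathring C_1$ and then $y:=A_1(1/x)\in\mathring C_2$. Monotone convergence in (2.9) gives $z=1/y$. Thus

$$
x=A_2(1/y)\qquad\text{and}\qquad y=A_1(1/x).
$$

These are the equations (1.1) for the positive integrable functions $f=\alpha/x$ and $g=\beta/y$. ∎

*Remark* 2.13. The proof is constructive: by (2.10), the whole sequence $x_n$ converges in $L^\infty(S)$ to $\alpha/f$.

*Remark* 2.14. The sources of the individual steps are as follows. The scheme (2.9) is Fortet's, except that his additional cutoff from below is not needed here; see [7, Eq. (3.3)]. The integral comparison in Step 2 has counterparts in [7, Lemmas 4.9 and 5.7]. The idea of testing compatibility on the sets $I$ and $J$ is from the proof of Theorem 2.26 in [9], where indecomposability is used to exclude equality. Step 3 adapts the argument of [7, Lemmas 5.10 and 5.12]. There the kernel is positive, so the only degenerate possibility is $I'=S$. It is (2.12) that makes the argument available for kernels with zeros.

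## 3. Earlier *DAD* Theorems and Continuous Kernels

We first check that Theorem 2.8 contains the main existence theorems of [9].

*Remark* 3.1. Theorem 2.30 of [9] assumes our Hypotheses 2.1 and 2.2, the compatibility condition, and compactness of $A_1\colon L^\infty(S)\to L^\infty(T)$ or $A_2\colon L^\infty(T)\to L^\infty(S)$. Theorem 2.26 of [9] also assumes indecomposability. Both are special cases of Theorem 2.8.

The assumptions of Theorem 3.9 of [9] include Hypothesis 2.1, the compatibility condition, and the following *rectangle condition* [9, Hypothesis 3.6]. There are finitely many rectangles $E_i\times F_i$ and $G_j\times H_j$ of positive measure on which $k\ge c>0$ almost everywhere, such that the $E_i$ cover $S$ and the $H_j$ cover $T$ up to null sets. This implies Hypothesis 2.2 with

$$
\delta=c\,\min_{i,j}\{\nu(F_i),\mu(G_j)\}.
$$

So that theorem also follows, including its bounds on $f$ and $g$. Its remaining assumption [9, Hypothesis 3.8] is not needed.

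The next example shows that Theorem 2.8 is strictly more general.

*Example* 3.2. Let $S=T=\{1,2,\dots\}\times\{-1,1\}^{\mathbb N}$. Let $\mu=\nu$ be the product of the weights $2^{-m}$ on the first factor and fair coin tossing on the second, and let $\alpha=\beta=1$. Put

$$
\Omega=\{((m,\xi),(n,\eta)):\xi_n=\eta_m\},
$$

and let $k$ be any measurable function with $\chi_\Omega\le k\le2\chi_\Omega$. Every section of $\Omega$ has measure $1/2$. Thus Hypothesis 2.2 holds, and $f=g=1$ solves the problem $(2\chi_\Omega,1,1)$. Compatibility depends on the kernel only through its zero set, so Theorem 2.8 gives a solution of $(k,1,1)$.

Neither operator is compact. Let $w_m$ be the characteristic function of $\{(1,\eta):\eta_m=1\}$. At points $(m,\xi)$ with $\xi_1=-1$ we have $A_2w_m=0$ and $A_2w_l\ge1/8$ for $l\ne m$. Hence $\|A_2w_m-A_2w_l\|_\infty\ge1/8$. Since $\Omega$ is symmetric, the same holds for $A_1$.

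The rectangle condition fails too. Otherwise some $E_i$ would meet $\{m\}\times\{-1,1\}^{\mathbb N}$ in positive measure for infinitely many $m$. For each such $m$ and each $n$, the coordinate $\eta_m$ would be almost everywhere constant on $\{\eta:(n,\eta)\in F_i\}$. This forces $\nu(F_i)=0$.

Finally, for continuous kernels it is enough to test compatibility on open sets. The following statement is Theorem 2.34 of [9].

**Corollary 3.3.** *Assume Hypothesis 2.1, where $S$ and $T$ are compact metric spaces, $\mu$ and $\nu$ are (completed) Borel measures of full support, and $k$ is continuous. Suppose that every row integral and every column integral of $k$ is positive and that $a(S)=b(T)$. Suppose also that (2.4) holds for all nonempty open sets $I$ and $J$ such that $k$ vanishes identically on $I'\times J'$. Then the DAD problem $(k,\alpha,\beta)$ has a solution $(\alpha/x,\beta/y)$ with $x$ and $y$ continuous and everywhere positive.*

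*Proof.* Hypothesis 2.2 follows from continuity and compactness. Let $I$ and $J$ be measurable sets with $k=0$ almost everywhere on $I'\times J'$. Let $G$ be the largest open set with $\mu(G\cap I')=0$, and $H$ the largest open set with $\nu(H\cap J')=0$; these exist by second countability. Every neighborhood of a point of $G'\times H'$ meets $I'\times J'$ in positive measure, so $k$ vanishes identically on $G'\times H'$.

Thus (2.4) holds for $(G,H)$, by assumption or, if one of these sets is empty, by Remark 2.5. Consequently

$$
a(I)\ge a(G)\ge b(H')\ge b(J').
$$

If $a(I)=b(J')$, then $I=G$ and $J=H$ up to null sets, and $k=0$ almost everywhere on $G\times H$. This proves the compatibility condition, and Theorem 2.8 provides a solution $(f,g)$. The functions

$$
x(s)=\int_Tk(s,t)g(t)\,\nu(dt),\qquad y(t)=\int_Sk(s,t)f(s)\,\mu(ds)
$$

are continuous by dominated convergence. They are everywhere positive because the row and column integrals of $k$ are. By (1.1), $f=\alpha/x$ and $g=\beta/y$. ∎

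## References

1. J. M. Borwein, A. S. Lewis, and R. D. Nussbaum, Entropy minimization, *DAD* problems, and doubly stochastic kernels, *J. Funct. Anal.* **123** (1994), 264–307.
2. R. A. Brualdi, S. V. Parter, and H. Schneider, The diagonal equivalence of a nonnegative matrix to a stochastic matrix, *J. Math. Anal. Appl.* **16** (1966), 31–50.
3. I. Csiszár, *I*-divergence geometry of probability distributions and minimization problems, *Ann. Probab.* **3** (1975), 146–158.
4. M. Essid and M. Pavon, Traversing the Schrödinger bridge strait: Robert Fortet's marvelous proof redux, *J. Optim. Theory Appl.* **181** (2019), 23–60; arXiv:1805.02695.
5. R. Fortet, Résolution d'un système d'équations de M. Schrödinger, *J. Math. Pures Appl.* (9) **19** (1940), 83–105.
6. M. Idel, A review of matrix scaling and Sinkhorn's normal form for matrices and positive maps, arXiv:1609.06349 (2016).
7. C. Léonard, Revisiting Fortet's proof of existence of a solution to the Schrödinger system, arXiv:1904.13211 (2019).
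8. M. V. Menon and H. Schneider, The spectrum of a nonlinear operator associated with a matrix, *Linear Algebra Appl.* **2** (1969), 321–334.
9. R. D. Nussbaum, Entropy minimization, Hilbert's projective metric, and scaling integral kernels, *J. Funct. Anal.* **115** (1993), 45–99.
10. R. Sinkhorn and P. Knopp, Concerning nonnegative matrices and doubly stochastic matrices, *Pacific J. Math.* **21** (1967), 343–348.
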